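\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\title{\bf Mixed Moments for the Product of Ginibre Matrices\\ Beyond the Planar Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mixed moments of a product $X$ of $n$ independent $N\times N$ complex Ginibre matrices, allowing both $n$ and the word to depend on $N$. Let the word have $m$ letters $X$, in $k$ runs, and $m$ letters $X^\dagger$. For every $n$ and every $m\le N$ we determine the moment up to a factor depending only on $k$. For bounded $k$ and $m\ge3$, the planar formula of Halmagyi and Lal is asymptotically correct if and only if $nm^2/N\to0$. At the scale $nm^2\asymp N$ we find the limit which replaces it, for fixed words and for long words with fixed $k$ and fixed proportions. When $k$ is unrestricted and $N/n\to\infty$, the planar formula first fails at word length of order $\log(N/n)$.
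\end{abstract}

\section{Introduction}

A product of random matrices is the simplest model of a deep network, and its powers model a network which is applied repeatedly. Such a product $X$ is not normal, so its eigenvalues and singular values describe only part of its behaviour. More is contained in the mixed moments, the averaged traces of words in $X$ and $X^\dagger$. For a product of $n$ Ginibre matrices, Halmagyi and Lal \cite{HL} expressed these as sums over non-crossing pairings with Fuss-Catalan weights.

Their formula is a limit in which the matrix size $N$ grows and everything else is fixed. There are two natural ways to leave this regime:
\begin{enumerate}
\item Let the number of factors $n$ grow with $N$.
\item Let the length $2m$ of the word grow with $N$.
\end{enumerate}
Each has been studied for special words. The singular values of the product undergo a transition at $n\asymp N$ \cite{ABK,LWW}. For a single Ginibre matrix, the moment of $X^m(X^\dagger)^m$ leaves its planar value at $m\asymp\sqrt N$ \cite{Sel,SD}. For general words there is a genus expansion \cite{DP}, but we know of no estimate for it which is uniform in $n$ and $m$.

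Here we treat both directions together, for arbitrary words. We write the moment as the probability of an event for a family of random permutations, and we bound this probability from both sides. For $m\le N$ this gives the size of every mixed moment up to a factor depending only on the number $k$ of runs of $X$, even when it is exponentially larger than the planar value. We also show that the relative error of the planar formula is of order $(nm^2/N)^2$ when $k$ and $nm^2/N$ are bounded and $m\ge3$. The constant in this estimate grows exponentially with $k$, and the growth is real: some words of logarithmic length already violate the planar formula.

Section \ref{sec:known} fixes notation and reviews known results, and section \ref{sec:perm} introduces the random permutations. Section \ref{sec:genus} bounds the error of the planar formula (Theorem \ref{thm:error}) and finds the limits at the critical scale (Theorem \ref{thm:crit}). Section \ref{sec:finite} treats all $n$ and all $m\le N$, and ends with our main result, equation \eqref{main}. Two lemmas are proved in the appendices.

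\section{Moments of products of Ginibre matrices}\label{sec:known}

\subsection{The planar formula}

Let $A_1,\dots,A_n$ be independent $N\times N$ matrices with i.i.d.\ circular complex Gaussian entries of variance $1/N$, and put $X=A_1\cdots A_n$. Up to rotation, a nonempty word with nonzero moment has the form
\[
w=X^{i_1}(X^\dagger)^{j_1}\cdots X^{i_k}(X^\dagger)^{j_k},\qquad i_a,j_a\ge1,\qquad \sum_a i_a=\sum_a j_a=m .
\]
The $2k$ powers are the \emph{runs} of $w$, read cyclically. Wick's theorem gives a finite genus expansion \cite{DP}
\[
C_w=\Big\langle\frac1N\Tr w\Big\rangle=\sum_{g\ge0}C_w^{[g]}N^{-2g},
\]
where $C^{[g]}_w$ counts the pairings of genus $g$ of the $2nm$ Ginibre factors. The main result of \cite{HL} is the evaluation of the planar term,
\begin{equation}\label{HL}
C^{[0]}_w=\sum_{\mu\vdash m}\tilde c_w(\mu)\prod_{s}FC_{n-1}(\mu_s),\qquad FC_n(m)=\frac1{nm+1}\binom{(n+1)m}{m}.
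\end{equation}
Here $\tilde c_w(\mu)$ counts the non-crossing pairings of the letters of $w$ which, in the presence of a variance matrix, produce traces of its powers $\mu_1,\mu_2,\dots$. In particular $C^{[0]}_w=FC_n(m)$ for $w=(XX^\dagger)^m$. No closed form for general $w$ is known even when $n=1$ \cite{KMRS,Des}.

Throughout we write
\[
\theta=\frac{nm^2}{N},\qquad \eta=\frac1m+\frac1{1+\theta},\qquad \Pi=\prod_{t=1}^{m-1}\Big(1+\frac tN\Big)^n .
\]
The letter $K$ denotes an absolute constant which may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp_k$ hide positive constants depending only on $k$.

\subsection{Results at finite $N$}

The moments of $(XX^\dagger)^m$ are known exactly \cite{AIK}. For $n=1$, so are certain correlators of traces of pure powers \cite{KPSS,DM}. The scaling $m^2\asymp N$ is the BMN limit of gauge theory \cite{KPSS}, and for $n=1$ loop equations compute mixed traces one genus at a time \cite{EK}.

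The work closest to ours concerns $n=k=1$. Seleznova \cite{Sel} found $C_w$ exactly in this case and showed that it tends to $(2/t)\sinh(t/2)$ when $m^2/N\to t$. Seleznova and D\"ornemann \cite{SD} analysed the fluctuations of the trace, using a permutation expansion related to the one below. In this special case their results are more precise than ours.

\subsection{Reducing a word}

We use a procedure of Kemp, Mahlburg, Rattan and Smyth \cite[Propositions 2.14 and 2.15]{KMRS}. If $k\ge2$, choose a shortest run, of length $\ell_1$. Delete it together with $\ell_1$ adjacent letters of a neighbouring run. Its two neighbours merge, and we obtain a word $w^-$ with $k-1$ runs of each kind, none shorter than $\ell_1$. Repeat, breaking ties in any way, until the word is $X^{\ell_k}(X^\dagger)^{\ell_k}$. This defines the \emph{reduction lengths}
\[
\ell_1\le\dots\le\ell_k,\qquad \ell_1+\dots+\ell_k=m .
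\]

The argument of \cite{KMRS} for non-crossing pairings works in every genus. Split the shortest run, written in the $A$'s, at any of its $1+n\ell_1$ positions. Contract the left part with the adjacent factors on its left in nested fashion, and the right part with those on its right. Each contraction has weight one, and what remains is $w^-$. Different splittings give different pairings, so
\begin{equation}\label{reduce}
C^{[g]}_w\ge(1+n\ell_1)\,C^{[g]}_{w^-}\quad\text{for all }g,\qquad C_w^{[0]}\ge\prod_{a<k}(1+n\ell_a).
\end{equation}

\section{Wick pairings as random permutations}\label{sec:perm}

\subsection{Rewirings}

Draw the run $X^{i_a}$ as a directed path, called \emph{strand} $a$. It has $ni_a$ edges, one for each Ginibre factor, and \emph{sites} $(a,t)$ with $0\le t\le ni_a$, one for each matrix index. The \emph{layer} of $(a,t)$ is $t$ modulo $n$. Layer $0$ has $m+k$ sites and every other layer has $m$.

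Give each site an in-port and an out-port. An edge leads from the out-port of $(a,t)$ to the in-port of $(a,t+1)$. The in-port of $(a,0)$ is \emph{source} $a$, and the out-port of $(a,ni_a)$ is \emph{sink} $a$.

A \emph{rewiring} is a permutation $\rho$ of the sites which preserves layers. It joins the in-port of each site $y$ to the out-port of $\rho y$, and we call this the \emph{passage} $(y,\rho y)$. Edges and passages then form $k$ \emph{threads}, each leading from a source to a sink, and possibly some closed \emph{loops}. The length of a thread is its number of edges, which is a multiple of $n$. The \emph{shape} of a loop-free rewiring records the sink and the length of the thread from each source. Let $\cA$ be the set of loop-free rewirings in which, for every $a$ modulo $k$, the thread from source $a+1$ ends at sink $a$ and has length $nj_a$.

Read backwards, the run $(X^\dagger)^{j_a}$ is the complex conjugate of a path from the first index of strand $a+1$ to the last index of strand $a$. A Wick pairing assigns strand edges to the edges of these paths, and listing them in order gives the threads of some $\rho\in\cA$. This is a bijection between pairings and $\cA$. The pairing forces the matrix index to be constant on each cycle of $\rho$, so it contributes $N^{\#\rho-nm-1}$ to $C_w$, where $\#\rho$ is the number of cycles. Put $|\rho|=nm+k-\#\rho$. By Euler's formula,
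\begin{equation}\label{genus}
C_w^{[g]}=\#\{\rho\in\cA:\ |\rho|=k-1+2g\}.
\end{equation}

\subsection{The Ewens measure}

An \emph{Ewens permutation} $\sigma$ of $r$ points has law $N^{\#\sigma}/(N)_r$, where $(N)_r=N(N+1)\cdots(N+r-1)$. Let $\PP$ be the law under which the layers of $\rho$ are independent Ewens permutations. Summing the Wick weights gives the exact formula
\begin{equation}\label{exact}
C_w=\frac{(N+m)_k}{N}\,\Pi\;\PP(\cA).
\end{equation}
Hence $C_w\asymp_kN^{k-1}\Pi\,\PP(\cA)$ when $m\le N$.

We will reveal Ewens permutations one value at a time. Suppose that the known arrows $y\mapsto\sigma y$ form some cycles and $s$ open chains, an isolated point counting as a chain. It follows from the definition that the remaining arrows are an Ewens permutation of the chains. So the next arrow, at either end of a chain, closes it with probability $N/(N+s-1)$. It joins the chain to any given other chain with probability $1/(N+s-1)\le1/N$.

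\subsection{Removing contractions}

The constraints on the thread lengths make $\cA$ hard to count. The next lemma relaxes them at a cost given by the reduction lengths. It is proved in appendix \ref{app:delete}.

\begin{lemma}\label{lem:delete}
For $0\le h\le k-1$ there is a map $\rho\mapsto\rho'$ from $\cA$ to loop-free rewirings with the following properties.
\begin{enumerate}
\item[(i)] $|\rho'|=|\rho|-h$.
\item[(ii)] The sources split into $k-h$ groups such that the threads from each group cover the same edges, and reach the same set of sinks, under $\rho$ and under $\rho'$.
\item[(iii)] Each $\rho'$ has at most $K^k\prod_{a\le h}n\ell_a$ preimages.
\end{enumerate}
Likewise, the rewirings for the connected pairings of $\Tr w\,\Tr w^\dagger$ admit a map which lowers $|\rho|$ by $2k-1$ and has fibres of size at most $K^kn\ell_k\prod_{a<k}(n\ell_a)^2$.
\end{lemma}

\section{Corrections to the planar formula}\label{sec:genus}

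\subsection{Bounds in every genus}

The permutations of $r$ points satisfy $\sum_\sigma z^{r-\#\sigma}=\prod_{t<r}(1+tz)$. Every layer has at most $2m$ sites, so at most $(2nm^2)^d/d!$ rewirings have $|\rho|=d$. Lemma \ref{lem:delete} with $h=k-1$ and \eqref{genus} now give
\begin{equation}\label{allgenus}
C_w^{[g]}\le K^k\,\frac{(2nm^2)^{2g}}{(2g)!}\prod_{a<k}n\ell_a .
\end{equation}

A connected pairing of $\Tr w\,\Tr w^\dagger$ of genus $g$ has $|\rho|=2k+2g$ and contributes $N^{-2-2g}$ to the variance of $N^{-1}\Tr w$. The layers now have at most $4m$ sites. By the last part of the lemma, the number of these pairings is at most
\begin{equation}\label{twotrace}
K^k\,nm\,\frac{(8nm^2)^{2g+1}}{(2g+1)!}\prod_{a<k}(n\ell_a)^2 .
\end{equation}

Next we bound the genus one term from below. On a single strand, two interlaced transpositions form a loop-free rewiring, and so does one orientation of any $3$-cycle. For $X^\ell(X^\dagger)^\ell$ there are $\binom{\ell+2}4$ such rewirings within layer $0$, and at least as many for each pair of distinct layers. For $\ell\ge2$ this makes at least $n^2\ell^4/96$. If $\ell_k\ge2$, then \eqref{reduce}, \eqref{allgenus} and $\ell_k\ge m/k$ give
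\begin{equation}\label{genusone}
C_w^{[1]}\ge K^{-k}n^2m^4\,C_w^{[0]}.
\end{equation}

If $\ell_k=1$ and $m\ge3$, then $w=(XX^\dagger)^m$, and we stop the reduction at $(XX^\dagger)^3$. For this word $\rho$ must permute three strands cyclically. One way is to apply the opposite $3$-cycle both to the first sites and to the last sites. Another is to factor the $3$-cycle into four transpositions and place them in distinct nonzero layers. Thus the genus one term is at least $\max\{1,\binom{n-1}4\}\ge n^4/K$, and \eqref{genusone} holds again.

Summing over $g$ and using \eqref{reduce}, we have proved the following.

\begin{theorem}\label{thm:error}
There is an absolute constant $K$ such that, for all $N$, $n$ and $w$,
\[
\prod_{a<k}(1+n\ell_a)\le C^{[0]}_w\le K^k\prod_{a<k}n\ell_a,\qquad
\operatorname{Var}\Big(\frac1N\Tr w\Big)\le K^k\big(C_w^{[0]}\big)^2\,\frac{\theta\sinh8\theta}{m},
\]
and
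\begin{equation}\label{error}
\boxed{\;K^{-k}\theta^2\ \le\ \frac{C_w}{C_w^{[0]}}-1\ \le\ K^k(\cosh2\theta-1)\;}
\end{equation}
where the lower bound in \eqref{error} assumes $m\ge3$. In particular, along any sequence with bounded $k$ and $m\ge3$, the planar formula \eqref{HL} has relative error $o(1)$ if and only if $nm^2/N\to0$.
\end{theorem}

\subsection{Example: words of logarithmic length}

Exponential growth in $k$ cannot be removed from the upper bound in \eqref{error}. Put $Y=X^2X^\dagger X^2$ and
\[
w_s=X\,Y^s\,X^{3s+2}\,X^\dagger\,(Y^\dagger)^s\,(X^\dagger)^{3s+2},\qquad m=8s+3,\quad k=2s+1 .
\]
Draw $X$ as a unit step up and $X^\dagger$ as a unit step down. A non-crossing pairing only joins factors at the same height. Exactly $2s$ unit intervals of height are crossed by four letters, which read $(XX^\dagger)^2$ cyclically, and all others are crossed by two. Hence $C^{[0]}_{w_s}\le FC_n(2)^{2s}=(n+1)^{2s}$.

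Now contract $Y$ with $Y^\dagger$ as follows. Pair each outer letter of $Y$ with its mirror image in $Y^\dagger$, and pair the remaining letters $XX^\dagger X$ and $X^\dagger XX^\dagger$ in any of the $FC_n(3)$ planar ways. Each choice replaces $Y_{ab}Y^\dagger_{cd}$ by the propagator $\delta_{ad}\delta_{bc}/N$. So $B=Y^s$ can be contracted with $B^\dagger$ to a propagator in $FC_n(3)^s$ ways, and $D=X^{3s}$ with $D^\dagger$ in one way. After a rotation,
\[
w_s=B\cdot X\cdot D\cdot XX^\dagger\cdot B^\dagger\cdot X^\dagger\cdot D^\dagger\cdot X^\dagger X ,
\]
and the two propagators turn $\Tr w_s$ into $N^{-2}\Tr(XX^\dagger)^3$. Therefore $C^{[1]}_{w_s}\ge FC_n(3)^{s+1}$. Since $FC_n(3)=(n+1)(3n+2)/2$,
\[
\frac{C_{w_s}}{C^{[0]}_{w_s}}-1\ \ge\ \frac{n^2}{N^2}\Big(\frac54\Big)^{s}.
\]

Suppose that $N/n\to\infty$. By \eqref{error} there is an absolute $\kappa>0$ such that $C_w/C_w^{[0]}\to1$ uniformly over all words with $m\le\kappa\log(N/n)$. For $w_s$ with $s=\lceil10\log(N/n)\rceil$, the same ratio tends to infinity.

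\subsection{The critical scale}

Let $\theta\to t<\infty$. We first take $k$ fixed and $m\to\infty$, with $i_a/m\to\alpha_a>0$ and $j_a/m\to\beta_a>0$. The number of factors $n$ may be bounded or not.

The \emph{diagram} $D$ of a rewiring records the order of its moved sites along each strand and how they are permuted. If there are $v$ moved sites, they cut the strands into $v+k$ segments, of which the first and last on a strand may have length zero. The diagram determines which segments make up each thread. Call $D$ \emph{allowed} if it is loop-free and joins source $a+1$ to sink $a$ for every $a$. In that case define the polytope
\[
Q_D=\Big\{u\in\mathbb R_{\ge0}^{\,v+k}:\ \sum_{e\text{ on strand }a}u_e=\alpha_a,\quad \sum_{e\text{ on the thread to sink }a}u_e=\beta_a\quad\text{for all }a\Big\}.
\]

View the segments as edges of a bipartite graph on strands and threads. If $v>0$, the first and last segments of the strands form a cycle through all its vertices, so it is connected and has no bridge. The $v-k+1$ variables outside a spanning tree are therefore free coordinates, and every other $u_e$ is a non-constant affine function of them with integer coefficients. We measure volume in these coordinates. Let
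\[
V_g(\alpha,\beta)=\sum_D\operatorname{vol}Q_D ,
\]
summed over allowed diagrams made of $k-1+2g$ disjoint transpositions. For $k=1$ we put $V_0=1$.

Now count the $\rho\in\cA$ with diagram $D$, and write $r=|\rho|=k-1+2g$. There are $n^{v-r}$ ways to choose layers for the $v-r$ nontrivial cycles. A segment then has length $nu_e+c_e$, where $c_e$ is the difference of the layers at its ends, taken in $\{0,\dots,n-1\}$. The $c_e$ sum to zero along every strand and every thread. So the integers $u_e$ satisfy the equations of $Q_D$ with $i_a,j_a$ in place of $\alpha_a,\beta_a$, and each is subject only to $u_e\ge0$ or to $u_e\ge1$. There are $(\operatorname{vol}Q_D+o(1))\,m^{v-k+1}$ solutions, uniformly in the layers. Since $v\le2r$, with equality only for disjoint transpositions,
\[
C_w^{[g]}=\big(V_g+o(1)\big)\,(nm)^{k-1}(nm^2)^{2g}.
\]
The bound \eqref{allgenus} lets us sum over $g$ by dominated convergence, and the variance bound of Theorem \ref{thm:error} gives concentration.

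Next fix $w$ and let $N\to\infty$ with $n/N\to\tau<\infty$. Layer $0$ is trivial with probability tending to one. Membership in $\cA$ then depends only on the product of the other layers, viewed as a permutation of the $m$ letters $X$. Each layer is a given transposition with probability $1/N+O(N^{-2})$, and is neither trivial nor a transposition with probability $O(N^{-2})$. In the limit, therefore, the product consists of a Poisson number of uniform transpositions, with mean $\tau\binom m2$. Also $\Pi\to e^{\tau\binom m2}$. Let $H_r(w)$ be the number of sequences of $r$ transpositions of the letters whose product puts $\rho$ in $\cA$. Formula \eqref{exact} gives the second part of the next theorem.

\begin{theorem}\label{thm:crit}
(a) Let $k$ be fixed, $m\to\infty$, $i_a/m\to\alpha_a>0$, $j_a/m\to\beta_a>0$ and $nm^2/N\to t<\infty$. Then, however $n$ behaves,
\[
\boxed{\;\frac{\Tr w}{N\,(nm)^{k-1}}\ \longrightarrow\ \sum_{g\ge0}V_g(\alpha,\beta)\,t^{2g}\quad\text{in }L^2.\;}
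\]
(b) Let $w$ be fixed, $N\to\infty$ and $n/N\to\tau<\infty$. Then $N^{1-k}C_w\to\sum_{r\ge0}H_r(w)\,\tau^r/r!$.
\end{theorem}

By Theorem \ref{thm:error}, both $V_0$ and $V_1$ are positive. So for $t>0$ the trace in (a) concentrates at a value strictly above the planar one. For $k=1$ one finds $V_1=1/24$, in agreement with \cite{Sel}. In (b), the words $(XX^\dagger)^2$ and $X^2(X^\dagger)^2$ give $\sinh\tau$ and $\cosh\tau$.

\section{Mixed moments at finite $N$}\label{sec:finite}

When $\theta$ is large, \eqref{allgenus} loses an exponential factor and we must estimate $\PP(\cA)$ directly. In this section $m\le N$ and $n$ is arbitrary. The factor $\eta$ enters as the probability of having no loops, through the following lemma from appendix \ref{app:loops}.

\begin{lemma}\label{lem:loops}
(a) Let $\sigma$ be a product of $n$ independent Ewens permutations of $x\le N$ points. Let $\varphi$ be a partial injection of these points, undefined at no more than one of them. Then $\varphi\sigma$ has no cycle with probability at most $1/x+N/(nx^2)$.

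(b) Suppose that either $\nu=qn$ for an integer $0\le q\le\frac12\min_ai_a$, or $N/m\le\nu\le n/2$. Condition $\rho$ to fix the first $\nu$ sites and the last site of every strand. Then $\rho$ is loop-free with probability $\gtrsim\eta$.
\end{lemma}

\subsection{The probability of a shape}

Join two strands if some cycle of $\rho$ meets both. We call the resulting classes the \emph{components} of $\rho$.

\begin{lemma}\label{lem:upper}
For any shape and any $p$, the probability that $\rho$ has this shape and $p$ components is $\lesssim m^{p-k}\eta$.
\end{lemma}

\begin{proof}
Choose a longest thread of the shape and call it the root. Its length is $nx$ with $x\ge m/k$. Let $\omega$ be the part of $\rho$ formed by the passages of the other threads, and let $\Omega$ be the set of $\omega$ which occur on our event.

\emph{The root.} Condition on $\omega$, and also reveal the passage into the sink of the root. This leaves $x$ free in-ports in each layer. Each layer is completed by a fixed bijection composed with an independent Ewens permutation. Ewens laws are invariant under conjugation, so one turn through the layers acts on the free in-ports of layer $0$ as $\varphi\sigma$ in Lemma \ref{lem:loops}(a). The conditional probability of having no loop is therefore at most $\min\{1,1/x+N/(nx^2)\}\lesssim\eta$. It remains to prove that
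\begin{equation}\label{Omega}
\sum_{\omega\in\Omega}\PP(\rho\text{ extends }\omega)\lesssim x^{p-k}.
\end{equation}

\emph{Relabelling.} Name each passage of $\omega$ by its thread and its position on that thread. The set $W$ of names depends only on the shape, and each name has a layer. Let $R$ be a set of further names, $x+1$ in layer $0$ and $x$ in every other layer, ordered within each layer.

Scan the sites strand by strand, from source to sink. Let $\inn(y)$ be the name of the passage of $\omega$ which uses the in-port of $y$. If there is none, let $\inn(y)$ be the next unused name of $R$ in that layer. Let $\out(y)\in W$ be the name of the passage of $\omega$ which uses the out-port of $y$, if there is one. Then $\inn$ is a layer-preserving bijection from the sites to $W\cup R$. It conjugates $\omega$ to the injection
\[
\xi:W\to W\cup R,\qquad \xi(\out(y))=\inn(y).
\]
We call $\out(y)\mapsto\inn(y)$ the arrow of $y$.

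Repeating the scan recovers $\omega$ from $\xi$. Indeed, the shape gives $\inn$ at the start of a strand. At each site $\out(y)=\xi^{-1}(\inn(y))$, when this exists. At the next site, $\inn$ is the successor of $\out(y)$ on its thread, or a new name of $R$ if $\out(y)$ does not exist. Let $\hat\xi$ be a permutation of $W\cup R$ with independent Ewens layers. By conjugation invariance, the sum in \eqref{Omega} is the probability that $\hat\xi|_W$ comes from some $\omega\in\Omega$.

\emph{Distinguished sites.} For each $\omega\in\Omega$, fix an extension $\rho$ in our event. Call a strand \emph{pure} if the root uses none of its ports. Call it \emph{mixed} if it is not pure and its sink is not that of the root. Together there are $k-1$ pure and mixed strands. On a mixed strand $a$, let $y_a$ be the last site at which the root uses a port, and let $t_a$ be its distance from the end. Then $\out(y_a)\in W$ and $\inn(y_a)\in R$.

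All strands which are not pure lie in one component. Merge them into a single vertex. Choose a spanning tree of each component, based at this vertex when it is present. Discard the $p-1$ pure strands which are base vertices, and list the other pure strands with children before parents. On each listed strand $a$, choose a site $y_a$ whose cycle meets the parent. In all, $k-p$ strands are listed or mixed.

\emph{Revealing $\hat\xi$.} Fix the list, the set of mixed strands and the sites $y_a$. We reveal $\hat\xi$ in the order below, and stop as soon as it is incompatible with every $\omega$ having these data.
\begin{enumerate}
\item Take the listed strands in order. The shape gives $\inn$ at the first site and $\out$ at the last. Working inwards from both ends, reveal the arrows of the $ni_a$ sites other than $y_a$. Both ends of the arrow of $y_a$ are now prescribed. Reveal it.
\item On each mixed strand, work backwards from the sink and reveal the arrows of the $t_a$ sites after $y_a$. This determines $\out(y_a)$.
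\item Reveal all remaining arrows from $W$, except those from $\out(y_a)$ with $a$ mixed. The scan can now be completed, because $\out(y_a)$ is known at each of these sites. It prescribes the remaining values $\inn(y_a)$. Reveal them.
\end{enumerate}
No prescribed arrow closes a chain. In step 3 this is because it ends in $R$. In step 1 it is because a cycle of revealed arrows would be a cycle of $\rho$ on the sites already treated, while the cycle of $y_a$ meets the untreated parent. So each prescribed arrow has conditional probability at most $1/N$.

Every other arrow in steps 1 and 2 must avoid $R$, whose points are still isolated. Since $N+m+k\le3N$, this has conditional probability at most $1-\delta$, where $\delta=x/(3N)$. Summing over the position of $y_a$, a mixed strand contributes at most $\sum_{t\ge0}(1-\delta)^t/N=3/x$. A listed strand contributes at most $(ni_a+1)(1-\delta)^{ni_a}/N$, which is bounded by the same sum. The number of lists and sets of mixed strands depends only on $k$, and \eqref{Omega} follows.
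\end{proof}

\subsection{Words with long runs}

\begin{lemma}\label{lem:lower}
Put $\nu_0=\lceil N/m\rceil$. If $k=1$, or if every run has length at least $24k\nu_0/n$, then $\PP(\cA)\gtrsim m^{1-k}\eta$.
\end{lemma}

\begin{proof}
For $k=1$, every loop-free rewiring lies in $\cA$ and the last site is fixed with probability at least $1/2$. Lemma \ref{lem:loops}(b) with $\nu=0$ then applies.

Let $k\ge2$. If $n\ge8k\nu_0$, put $\nu=4k\nu_0$. Otherwise let $\nu$ be the least multiple of $n$ which is at least $4k\nu_0$. In both cases $\nu\le12k\nu_0$ and Lemma \ref{lem:loops}(b) applies. Put $q=\lceil\nu/n\rceil$ and $M=m-kq$. Either $q=1$ or every run has length at least $2q$, so $M+1\ge m/k$.

Let $\mathcal B$ be the set of loop-free rewirings which fix the first $\nu$ sites and the last site of every strand. These sites are all fixed with probability at least $(1+2m/N)^{-k(\nu+1)}\gtrsim1$. Hence $\PP(\mathcal B)\gtrsim\eta$. For a rewiring in $\mathcal B$, write the length of the thread from source $a$ as $n(q+e_a)$. The \emph{excesses} $e_a$ are nonnegative integers with sum $M$. We will steer this rewiring into $\cA$ by at most $4k$ moves.

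\emph{Moves.} A move exchanges the sinks of two threads and divides their total excess between them in any desired way. Name their sources $a$ and $b$ so that the new excesses are $e_b-d$ at $a$ and $e_a+d$ at $b$, with $d\ge0$. For the $s$-th move, choose any of the $\nu_0$ integers $t$ with
\[
(4k-s)\nu_0\le t<(4k-s+1)\nu_0 .
\]
Let $y=(a,t)$, and let $y'$ be the site at which the thread from $b$ arrives after $t+nd$ edges. Replace $\rho$ by $\rho\circ(y\;y')$. By induction, all sites with second coordinate at most $t$ are fixed before the move, and those with second coordinate less than $t$ remain fixed after it. So the move exchanges the tails of the two threads as desired, creates no loop, and multiplies $\PP(\rho)$ by $1/N$.

The moves can be read off from the result. The last $t$ is the smallest second coordinate of a moved site, and taking that site out of its cycle undoes the move. If there are two such sites, they form a $2$-cycle and either will do. We repeat until the first $4k\nu_0$ sites of every strand are fixed. Thus different elements of $\mathcal B$, or different choices of moves, give different results.

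\emph{The sequence of moves.} Let $*$ be a source whose required excess is largest, and hence at least $M/k$. Every move involves $*$ and one other source $a$. A \emph{free} move gives $a$ any excess in $[0,M/k^2]$.

First make one free move with each $a\ne*$, starting with the largest excess. The sources involved so far always hold at least $M/k$ in total, so the excess left at $*$ is nonnegative. Next make at most $2k$ further free moves to arrange the sinks. This is possible because every permutation of the sources is a product of at most $2k$ transpositions involving $*$. Finally make one move with each $a\ne*$, giving it its required excess. The excess at $*$ stays nonnegative, because it is at least its required value minus $M/k$. The middle stage is chosen so that the sinks are correct at the end, and the result then lies in $\cA$.

Summed over its choices, a free move has weight at least $\nu_0(M+1)/(k^2N)\ge k^{-3}$. Each of the last $k-1$ moves has weight $\nu_0/N\ge1/m$. Hence $\PP(\cA)\gtrsim m^{1-k}\,\PP(\mathcal B)$.
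\end{proof}

\subsection{General words}

For an upper bound, let $h$ be the number of $a<k$ with $n\ell_a\le N/m$. Let $\cA'$ be the image of $\cA$ under the map of Lemma \ref{lem:delete}. Then
\[
\PP(\cA)\le K^k\,\PP(\cA')\prod_{a\le h}\frac{n\ell_a}N .
\]
Each $\rho'\in\cA'$ comes with two partitions of the sources: the $k-h$ groups of the lemma, and its own $p$ components. Form the bipartite graph whose vertices are the groups and the components, with one edge for each source.

This graph is connected. To see this, let $B$ be both a union of groups and a union of components. The threads of $\rho'$ from sources in $B$ reach the sinks in $B$, and by (ii) so do those of $\rho$. So $B$ is invariant under $a\mapsto a-1$, and is empty or everything.

The total thread length of each group and of each component is prescribed. The thread lengths are therefore determined by the $h-p+1$ of them outside a spanning tree. Given the two partitions, $\rho'$ has $\lesssim m^{h-p+1}$ possible shapes. Lemma \ref{lem:upper} gives $\PP(\cA')\lesssim m^{h+1-k}\eta$, and \eqref{exact} yields
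\[
C_w\lesssim\eta\,\Pi\,\Big(\frac Nm\Big)^{k-1-h}\prod_{a\le h}n\ell_a .
\]

For a lower bound, let $h$ instead be the number of $a<k$ with $n\ell_a\le48k^2N/m$. Perform $h$ steps of the reduction, and mark the parameters of the resulting word $w'$ with primes. Then $k'=k-h$ and $m'\ge\ell_k\ge m/k$. If $k'\ge2$, its shortest run satisfies
\[
n\ell_{h+1}>48k^2N/m\ge24k'\lceil N/m'\rceil ,
\]
so Lemma \ref{lem:lower} applies to $w'$. Moreover $\eta'\ge\eta$, and $\Pi/\Pi'\le e^{n(m-m')m/N}\le e^{48k^3}$. By \eqref{reduce} and \eqref{exact},
\[
C_w\ge C_{w'}\prod_{a\le h}n\ell_a\gtrsim\eta\,\Pi\,\Big(\frac Nm\Big)^{k-1-h}\prod_{a\le h}n\ell_a .
\]
The two bounds together give our main result.

\begin{theorem}\label{thm:main}
For every $n\ge1$, and every word with $k$ runs of $X$ and $m\le N$ letters of each kind,
\begin{equation}\label{main}
\boxed{\;C_w\ \asymp_k\ \Big(\frac1m+\frac{N}{N+nm^2}\Big)\ \prod_{t=1}^{m-1}\Big(1+\frac tN\Big)^{n}\ \prod_{a=1}^{k-1}\min\Big\{n\ell_a,\frac Nm\Big\}\;}
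\end{equation}
where $\ell_a$ are the reduction lengths and the implied constants depend only on $k$.
\end{theorem}

\subsection{Examples}

For $w=X^m(X^\dagger)^m$ the last product is empty. When $n=1$ and $\sqrt N\ll m\ll N^{2/3}$, formula \eqref{main} is of order $(N/m^2)e^{m^2/2N}$, in agreement with \cite{Sel,SD}.

For $w=(XX^\dagger)^2$ the exact moment is $\frac N2\big[(1+\frac1N)^{n+1}-(1-\frac1N)^{n+1}\big]$. This is of order $(1+\frac1N)^n\min\{n,N\}$, as \eqref{main} requires.

For a general word with $k=2$, the planar value is $1+n\ell_1$, where $\ell_1$ is the smallest of the four exponents. The true moment is of order $\eta\,\Pi\min\{n\ell_1,N/m\}$. So, up to constants, it stops depending on the exponents once all four exceed $N/(nm)$.

\section{Discussion}

Formula \eqref{main} separates the moment into three factors. The product $\Pi$ carries the exponential growth, and $\eta$ is the cost of avoiding loops. The arrangement of the letters enters only through the reduction lengths, each cut off at $N/(nm)$. For bounded $k$ the planar formula holds when $nm^2\ll N$, and section \ref{sec:genus} shows that words with many runs can break it much earlier.

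Several questions remain. Theorem \ref{thm:main} assumes $m\le N$, and it gives the order of the moment rather than an asymptotic equivalent. We expect that its constants can be taken exponential in $k$, as in Theorem \ref{thm:error}, but we have not proved this. We also do not know the best constant in the logarithmic threshold. Finally, real and rectangular factors are natural next cases in view of applications to networks.

\appendix

\section{Removing contractions}\label{app:delete}

We prove Lemma \ref{lem:delete}. Opening vertices of a one-face map to obtain a tree is an idea familiar from Chapuy's work \cite{Ch}. Here the vertices have to be chosen within the letters that the reduction deletes first.

Fix $\rho\in\cA$ and identify its threads with the runs of $X^\dagger$. Let $\Gamma$ be the directed multigraph on the threads with one arc for each site $y$, from the thread using the in-port of $y$ to the thread using its out-port. Each cycle of $\rho$ gives a closed walk in $\Gamma$, so in-degrees equal out-degrees. The sites of a strand give a walk between the two runs of $X^\dagger$ next to it. So $\Gamma$ is connected, and hence strongly connected.

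\emph{Choosing the sites.} An \emph{address} is a site, or a position $0\le t\le nj_a$ on a run of $X^\dagger$. The set of addresses does not depend on $\rho$. Each letter of $w$ has $n+1$ addresses, the endpoints of its edges. Let $Z_a$ be the set of addresses of the letters deleted in the first $a$ steps of the reduction, so that $|Z_a\setminus Z_{a-1}|\le4n\ell_a$. To a site $y$ we attach two addresses: $y$ itself, and the position of the passage $(y,\rho y)$ on its thread. Let $E_a$ be the set of sites with an attached address in $Z_a$.

We claim that the subgraph of $\Gamma$ with arcs $E_a$ has at most $k-a$ connected components. The reduced word has $k-a$ runs of $X^\dagger$. Threads with surviving letters in the same reduced run are linked by strands which were entirely deleted, and all sites of those strands are in $E_a$. So the threads with surviving letters lie in at most $k-a$ components. Any other component would consist of entirely deleted threads. All arcs leaving such threads are in $E_a$, which contradicts strong connectivity.

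We can therefore choose $y_a\in E_a$, for $a=1,\dots,h$ in turn, so that their arcs form a forest. Let $F=\{y_1,\dots,y_h\}$. Define $\rho'$ by taking these sites out of their cycles and making them fixed points. A forest contains no closed directed walk, so no cycle of $\rho$ lies within $F$. This proves (i).

For each $a$ record an address of $y_a$ in $Z_a$. These form a set $T$ of $h$ distinct addresses. Give weight $1/(n\ell_a)$ to each element of $Z_a\setminus Z_{a-1}$, so that $Z_h$ has total weight at most $4h$. Since the $\ell_a$ are nondecreasing, the product of the weights in $T$ is at least $\prod_{a\le h}(n\ell_a)^{-1}$. The number of possible sets $T$ is thus at most
\[
\frac{(4h)^h}{h!}\prod_{a\le h}n\ell_a\le(4e)^h\prod_{a\le h}n\ell_a .
\]

\emph{A plane forest.} Regard each thread of $\rho$ as a directed path whose vertices are its source, its passages and its sink. For each $y\in F$, identify the passages $(\rho^{-1}y,y)$ and $(y,\rho y)$. Because $F$ is a forest in $\Gamma$, the result is a forest $\mathcal F$ with $k-h$ trees, whose leaves are the sources and sinks. The threads and loops of $\rho'$ are directed trails in $\mathcal F$. So $\rho'$ has no loops, and the trees give the groups in (ii).

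A branch vertex of $\mathcal F$ comes from consecutive sites $u,z_1,\dots,z_r,v$ of a cycle of $\rho$, with all $z_i\in F$ and $u,v\notin F$. Write $y^-$ and $y^+$ for the in-port and out-port of $y$, and order the ports at this vertex cyclically as
\[
u^-,\ z_1^+,\ z_1^-,\ z_2^+,\ \dots,\ z_r^-,\ v^+ .
\]
Then $\rho$ joins each in-port to the next port, and $\rho'$ joins it to the previous one. This makes $\mathcal F$ a plane forest. The contour of each tree runs alternately forwards along a thread of $\rho$ and backwards along a thread of $\rho'$. Each address in $T$ marks a corner at a branch vertex, since a site $y\in F$ is the passage $(y,y)$ of $\rho'$. Every branch vertex has a marked corner.

\emph{Recovering $\rho$.} Root each tree at its lowest numbered source, and order the trees accordingly. Define a height which vanishes at the root and increases by one along each directed edge. Given $w$, $\rho'$ and $T$, we know the sequence of forward and backward steps in each contour, and where the marked corners occur in it. So we know the heights of all leaves and marked corners, in contour order.

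Suppressing the vertices of degree two leaves a sequence of at most $k$ rooted plane trees, with at most $3k$ edges in total and some corners marked. There are at most $K^k$ such objects. Once one is given, the height of each of its vertices is known. Each of its edges is a directed path of $\mathcal F$, whose length is the difference of the heights at its ends. This determines $\mathcal F$. It therefore determines which strand edge lies at each position of each thread, that is, $\rho$. This proves (iii).

\emph{Two traces.} For $\Tr w\,\Tr w^\dagger$ there are $2k$ strands and $2k$ threads, and $\Gamma$ is connected when the pairing is. The two words have the same reduction lengths. Interleave their reductions in order of increasing length, and finish by deleting one of the two remaining words, a step of length $\ell_k$. After $a\le2k-1$ steps there are $2k-a$ runs of $X^\dagger$ left. The proof above now applies unchanged with $h=2k-1$. \qed

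\section{The probability of having no loops}\label{app:loops}

We prove Lemma \ref{lem:loops}. The use of hook representations to detect long cycles is classical \cite{St,Ja}. We put it in a form without signs.

Let $\sigma$ be a product of $b$ independent Ewens permutations of a set $U$ with $r\le N$ points. By Jucys' theorem \cite{Ju}, $\sum_\pi N^{\#\pi}\pi$ acts on the irreducible representation $\lambda$ as the product of $N+c$ over the contents $c$ of $\lambda$. So the mean of $\sigma$ acts on the hook $(r-d,1^d)$ as
\[
\varrho_d=\prod_{t=1}^d\Big(\frac{N-t}{N+r-t}\Big)^b,\qquad 0\le d\le r-1 .
\]

Choose $u\in U$ uniformly, and embed $U\setminus\{u\}$ in a set of size $N+r-1$. Let $S$ be the part of $U\setminus\{u\}$ covered by $b$ independent uniform $r$-subsets of the larger set. Then $S$ avoids $d$ given points of $U\setminus\{u\}$ with probability $\varrho_d$. Let $f:U\to U$ send every point of $S$ to $u$ and fix the others.

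For a partial map $\psi$ of $U$, let $[\psi]$ be the matrix sending the basis vector $e_y$ to $e_{\psi(y)}$, or to zero where $\psi$ is undefined. We claim that
\begin{equation}\label{wedge}
\big\langle\Lambda^d[\sigma]\big\rangle=\big\langle\Lambda^d[f]\big\rangle\qquad\text{for all }d.
\end{equation}
Let $H\subset\mathbb C^U$ be the vectors with sum zero. The space $\Lambda^d\mathbb C^U$ is the sum of the distinct irreducible representations $\Lambda^dH$ and $\Lambda^{d-1}H$, and $\Lambda^dH$ is the hook $(r-d,1^d)$. Both sides of \eqref{wedge} commute with permutations of $U$, so they are scalar on each summand. The matrix $[f]$ preserves $H$ and acts trivially on $\mathbb C^U/H$. In the basis $e_y-e_u$ of $H$ it is diagonal, with entry $0$ for $y\in S$ and $1$ otherwise. So the scalars for $f$ are $\varrho_d$ and $\varrho_{d-1}$, as they are for $\sigma$.

Now $\det(1-[\psi])=\sum_d(-1)^d\Tr\Lambda^d[\psi]$ equals $1$ if $\psi$ has no cycle and $0$ otherwise, and $\Lambda^d$ is multiplicative. Hence, in a composition of independent maps, replacing $\sigma$ by $f$ does not change the probability of having no cycle. This remains true if $\sigma$ and $f$ are extended by the identity to a larger set.

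\emph{Part (a).} Here $r=x$ and $b=n$. If $\varphi f$ has no cycle, the $\varphi$-orbit of $u$ must end after some number $d$ of steps, and the $d$ successors of $u$ must avoid $S$. For each $d$ at most one $u$ qualifies. Since $\varrho_d\le(1+x/N)^{-nd}$, the probability is at most
\[
\frac1x\sum_{d=0}^{x-1}\varrho_d\le\frac1x\Big(1+\frac N{nx}\Big).
\]

\emph{Part (b).} Identify the sites of each layer, other than the last sites of the strands, with the $m$ letters $X$. Let $\varphi$ send each letter to the next one on its strand.

Suppose first that $\nu=qn$. Let $U$ consist of all letters but the first $q$ of each strand, so that $m/2\le r\le m$. The rewiring is loop-free exactly when $\varphi\sigma$ has no cycle, where $b=n$. The map $\varphi f$ has no cycle when the successors of $u$ avoid $S$. The longest strand provides a point with exactly $d$ successors for each $d\le m/(4k)$. If also $d\le N/(nm)$, then $\varrho_d\ge e^{-ndr/(N-d)}\ge e^{-2}$. The probability is therefore at least
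\[
\frac{e^{-2}}m\,\max\Big\{1,\ \min\Big\{\frac m{4k},\frac N{nm}\Big\}\Big\}\gtrsim\eta .
\]

Suppose next that $N/m\le\nu\le n/2$. Then $\theta\ge m$, so $\eta\le2/m$. One turn through the layers is $\varphi\sigma_2\sigma_1$. Here $\sigma_1$ comes from the first $\nu$ layers and acts on the letters which are not first on their strand. The permutation $\sigma_2$ comes from the other $n-\nu\ge N/m$ layers and acts on all letters. Replace them by $f_1$ and $f_2$, with data $(u_1,S_1)$ and $(u_2,S_2)$. If $\sigma_1$ acts on the empty set, omit it and the condition on $u_1$ below.

With probability at least $1/m$, the point $u_2$ is the last letter of a strand. Given this, $u_1\in S_2\cup\{u_2\}$ with probability at least $1-(1+m/N)^{-N/m}\ge1/2$. On this event, every point moved by $f_1$ or $f_2$ is sent to $u_2$, where $\varphi$ is undefined. All other points advance along their strands. So there is no cycle, and the probability is at least $1/(2m)\gtrsim\eta$. \qed

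\begin{thebibliography}{99}
\bibitem{HL} N. Halmagyi and S. Lal, \emph{Mixed moments for the product of Ginibre matrices}, arXiv:2007.10181.
\bibitem{ABK} G. Akemann, Z. Burda and M. Kieburg, \emph{From integrable to chaotic systems: universal local statistics of Lyapunov exponents}, EPL 126 (2019).
\bibitem{LWW} D.-Z. Liu, D. Wang and Y. Wang, \emph{Lyapunov exponent, universality and phase transition for products of random matrices}, Comm. Math. Phys. 399 (2023).
\bibitem{Sel} M. Seleznova, \emph{How long does infinite width last? Signal propagation in long-range linear recurrences}, arXiv:2605.05113.
\bibitem{SD} M. Seleznova and N. D\"ornemann, \emph{Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces}, arXiv:2611.41087.
\bibitem{DP} G. Dubach and Y. Peled, \emph{On words of non-Hermitian random matrices}, arXiv:1904.04312.
\bibitem{KMRS} T. Kemp, K. Mahlburg, A. Rattan and C. Smyth, \emph{Enumeration of non-crossing pairings on bit strings}, arXiv:0906.2183.
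\bibitem{Des} T. Dessertaine, \emph{Some mixed-moments of Gaussian elliptic matrices and Ginibre matrices}, arXiv:2212.05793.
\bibitem{AIK} G. Akemann, J. R. Ipsen and M. Kieburg, \emph{Products of rectangular random matrices: singular values and progressive scattering}, Phys. Rev. E 88 (2013).
\bibitem{KPSS} C. Kristjansen, J. Plefka, G. W. Semenoff and M. Staudacher, \emph{A new double-scaling limit of $\mathcal N=4$ super Yang-Mills theory and pp-wave strings}, arXiv:hep-th/0205033.
\bibitem{DM} G. Dubach and H. A. Mai, \emph{On a random matrix proof of a bipartite Harer-Zagier formula}, arXiv:2606.05430.
\bibitem{EK} B. Eynard and C. Kristjansen, \emph{BMN correlators by loop equations}, arXiv:hep-th/0209244.
\bibitem{Ch} G. Chapuy, \emph{A new combinatorial identity for unicellular maps, via a direct bijective approach}, Adv. in Appl. Math. 47 (2011).
\bibitem{St} R. P. Stanley, \emph{Factorization of permutations into $n$-cycles}, Discrete Math. 37 (1981).
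\bibitem{Ja} D. M. Jackson, \emph{Some combinatorial problems associated with products of conjugacy classes of the symmetric group}, J. Combin. Theory Ser. A 49 (1988).
\bibitem{Ju} A.-A. A. Jucys, \emph{Symmetric polynomials and the center of the symmetric group ring}, Rep. Math. Phys. 5 (1974).
\end{thebibliography}

\end{document}
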